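# Completability of Congruence Closure Modulo Monoids Is Σ₃-Complete and Gives No Uniform Decision Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a finite set of ground equations *completable* if, after new constants have been introduced by defining equations, its congruence closure has a finite convergent rewrite system. This paper shows that completability modulo the monoid axioms is $\Sigma^0_3$-complete. It also shows that no algorithm decides congruence closure modulo the monoid axioms on all completable inputs, even if it may behave arbitrarily on other inputs. The reason is that finite locally confluent string rewriting systems presenting the trivial monoid cannot be effectively separated from convergent ones presenting an infinite monoid. Both results also hold modulo the semigroup axioms. Modulo the group axioms, completability is shown to be $\Pi^0_2$-hard, and its exact level is left open. In all three settings, no effectively verifiable criterion covers all completable inputs.

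## 1. Introduction

Rewrite-based congruence closure [Kap97] names terms by new constants and then completes the resulting ground equations. Kim [Kim25] extended this method to the semigroup, monoid and group axioms. There the arguments of an associative symbol form a string, and completion may diverge. Kim gives a termination criterion based on finite groups and leaves further criteria as future work.

Success depends on which constants are introduced. For example, $aba\approx bab$ has no equivalent finite convergent system over $\{a,b\}$, but it has one once $ab$ is given a name [KN85]. This is noted, and set aside, in [Kim25, Section 4.1]. The best that any such method can do is therefore to succeed on every *completable* input, that is, whenever some choice of new constants and some terminating orientation give a finite convergent system.

Two questions arise.

1. Can the completable inputs be recognized by some criterion? Completability is undecidable [ÓD83], and it does not follow from decidability of the word problem [Squ87]. Characterizing it for monoids is listed as an open problem in [Kfo26, Open Problem 23].
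2. If an input is promised to be completable, can its congruence closure be decided, by completion or by any other method?

This paper answers the second question negatively for semigroups and monoids (Theorem 3.4 and Corollary 3.5). For the first question it gives the exact arithmetical complexity, namely $\Sigma^0_3$-completeness (Theorem 4.4). For groups it proves $\Pi^0_2$-hardness (Theorem 5.5), which already rules out every recursively enumerable criterion.

The idea behind the answer to the second question is illustrated by Huet's rules [Hue80]
$$f(x,x)\to a,\qquad f(x,g(x))\to b,\qquad c\to g(c).$$
They are locally confluent, yet the loop on $c$ makes $a$ and $b$ equal. The example relies on a repeated variable, which strings do not have. Section 3 replaces that variable by two copies of a machine, running on two tracks, and a letter that merges the tracks where they agree. If the machine has no cycle, the system is convergent. If one copy can overtake the other by a full cycle, the monoid collapses.

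Section 4 uses a different idea. A reversible computation can be oriented forwards if it halts, and backwards whether it halts or not. New constants allow the backward orientation to be chosen for finitely many inputs, and a pumping argument shows that infinitely many exceptions cannot be accommodated.

## 2. Preliminaries

See [BO93] for string rewriting and [Soa87] for the arithmetical hierarchy. The empty word is $\lambda$. A system is *convergent* if it is terminating and confluent. By Newman's lemma, a terminating system is convergent if its critical pairs are joinable.

All inputs $E$ in this paper consist of equations between products of constants from a finite set $C$, with inverses allowed in the group case. The congruence closure of $E$ modulo the semigroup, monoid or group axioms is then the word problem of the corresponding presentation $\langle C\mid E\rangle$. No uninterpreted function symbols are needed.

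**Definition 2.1.** $E$ is *completable* if $\langle C\mid E\rangle$ is presented by a finite convergent string rewriting system over some finite alphabet.

The letters of this alphabet are the new constants. Each old constant can be retained by adding a rule that rewrites it to its normal form.

**Lemma 2.2.** *In all three settings, completability is a $\Sigma^0_3$ property.*

*Proof.* It asserts that there exist a finite system $R$, substitutions in both directions, derivations showing that these define mutually inverse isomorphisms, and derivations joining the critical pairs of $R$, such that $R$ terminates. All conditions but the last are decidable. By König's lemma, the last says that for every word there is a bound on the lengths of its derivations, which is $\Pi^0_2$. ∎

Let $W_i$ be the set of inputs on which the $i$-th Turing machine halts. The set $\{i: W_i=\mathbb N\}$ is $\Pi^0_2$-complete, and $\{i: W_i\text{ is cofinite}\}$ is $\Sigma^0_3$-complete [Soa87, Chapter IV].

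A *counter machine* has finitely many states and counters $1,\dots,d$. Each non-halting state tests one counter and has two instructions. One applies if the counter is positive and decrements it. The other applies if it is zero. Each instruction then adds fixed natural numbers to the counters and changes the state.

**Lemma 2.3.** *From a definition of a primitive recursive predicate $P(n,t)$ one can compute a counter subroutine with the following properties.*

1. *Started at its entry, it decides $P$ for the values of two given counters and restores these values, whatever its other counters contain.*
2. *Started in any of its states with any counter values, it reaches an exit.*

*Proof.* Take a LOOP program for $P$ [MR67] that first clears all its auxiliary counters. Give each loop a private counter, which is decremented once per iteration and is not otherwise changed in the body. Assignments are implemented by loops that transfer one counter to others. Property (2) follows by induction on the nesting depth. ∎

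## 3. Congruence Closure for Completable Equations

### 3.1. A machine with a hidden cycle

Let $T$ be a Turing machine started on a blank one-way tape.

**Lemma 3.1.** *From $T$ one can compute an alphabet $A=A_1\sqcup A_2\sqcup\{p\}$, a letter $p'\in A$, and a finite set $P$ of rules $ab\to cd$ with distinct left-hand sides, where $a\in A_1$, $b\in A_2$ and $c,d\in A$, such that:*

1. *if $T$ does not halt, every derivation by $P\cup\{p\to p'\}$ from a word of length $n$ has $O(n^2)$ steps;*
2. *if $T$ halts, then $wp'\to_P^* wp$ for some $w\in A^*$.*

*Proof.* Consider a deterministic machine working between end markers $\triangleright$ and $\triangleleft$, which it never overwrites. A work cell holds a tape symbol of $T$, possibly a state of $T$, and possibly a tick. There are three phases.

* *Reset.* Move left from $\triangleleft$ to $\triangleright$, making all work cells blank and unticked.
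* *Simulate.* Sweep to $\triangleleft$ and back repeatedly, placing the initial state of $T$ in the first work cell at the start. Each double sweep ticks one unticked cell and simulates one step of $T$. Stop if no cell can be ticked or if $T$ leaves the work cells. If $T$ halts, go to the next phase.
* *Finish.* Move right to $\triangleleft$.

The machine also stops if it meets $\triangleright$ while moving right or $\triangleleft$ while moving left.

Let $A$ consist of two copies $a_L,a_R$ of each tape symbol $a$, together with the heads $(q,a)$. Right and left moves give the rules
$$(q,a)\,b_R\to a'_L\,(q',b)\qquad\text{and}\qquad b_L\,(q,a)\to(q',b)\,a'_R .$$
Put $p=(\text{finish},\triangleleft)$ and $p'=(\text{reset},\triangleleft)$. Let $A_1$ consist of the left copies and the right-moving heads, and let $A_2$ consist of the remaining letters other than $p$.

In any word, each head lies in a maximal factor made of left copies, that head, and right copies. These factors are disjoint, keep their positions, and are rewritten independently. In a factor of length $n$, each phase lasts $O(n^2)$ steps, whatever the initial contents. A simulation that follows a complete reset is faithful, so it stops if $T$ does not halt. This proves (1).

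If $T$ halts, take enough work cells. The run from a reset then ends in a word $wp$ that does not depend on the earlier contents of those cells. This proves (2). ∎

### 3.2. Two tracks

The alphabet of the system $R_T$ consists of the letters of $A$, the pairs $\langle a,b\rangle\in A^2$, and the letters $\vdash$, $\dashv_0$, $\dashv_1$, $Z$, $D_0$, $D_1$ and $\mathbf 0$. In the rules below, $ab\to cd$ ranges over $P$, $x$ and $y$ over $A$, $\delta$ over $\{0,1\}$, $\pi,\pi',\pi''$ over pairs, and $\gamma$ over all letters.

1. $\langle a,x\rangle\langle b,y\rangle\to\langle c,x\rangle\langle d,y\rangle$ and $\langle x,a\rangle\langle y,b\rangle\to\langle x,c\rangle\langle y,d\rangle$.
2. $\langle p,x\rangle{\dashv_\delta}\to\langle p',x\rangle{\dashv_{1-\delta}}$ and $\langle x,p\rangle{\dashv_\delta}\to\langle x,p'\rangle{\dashv_{1-\delta}}$.
3. $Z\langle x,x\rangle\to xZ$.
4. $xZ\pi\to Z\pi'\pi''$, whenever $\langle x,x\rangle\pi\to\pi'\pi''$ is a rule of type (1).
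5. $ab\to cd$.
6. $Z{\dashv_\delta}\to D_\delta$ and $xD_\delta\to D_\delta$.
7. ${\vdash}D_0\to\lambda$, ${\vdash}D_1\to\mathbf 0$, $\gamma\mathbf 0\to\mathbf 0$ and $\mathbf 0\gamma\to\mathbf 0$.

Each rule of type (1), (2) or (4) acts on one of the two tracks.

**Lemma 3.2.** *$R_T$ is locally confluent for every $T$.*

*Proof.* If an overlap contains $\mathbf 0$, both reducts contain $\mathbf 0$ and reduce to it. The other overlaps are as follows.

*Two distinct applications of rules of types (1), (2), (4).* They cannot act on the same track, because $A_1$, $A_2$ and $\{p\}$ are disjoint and the left-hand sides in $P$ are distinct. On different tracks, each step can still be made after the other, with the same result. If both have type (4), the second is then made by a rule of type (1).

*Types (3) and (1).* The word $Z\langle x,x\rangle\pi$ reduces to $xZ\pi$ and to $Z\pi'\pi''$. Rule (4) joins these.

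*Types (3) and (2).* The word $Z\langle p,p\rangle{\dashv_\delta}$ reduces to $pZ{\dashv_\delta}$ and then to $D_\delta$. If rule (2) is applied first, apply it on the other track as well. This gives $Z\langle p',p'\rangle{\dashv_\delta}$, which also reduces to $D_\delta$.

*Types (3) and (4).* The word $aZ\langle b,b\rangle$ reduces to $abZ$ and then to $cdZ$. If rule (4) is applied first, rule (1) on the other track gives $Z\langle c,c\rangle\langle d,d\rangle$, which also reduces to $cdZ$.

*Types (5) and (6).* Both reducts of $abD_\delta$ reduce to $D_\delta$.

Rule (5) overlaps neither itself nor rule (4), since $A_1\cap A_2=\emptyset$. ∎

**Lemma 3.3.** *If $T$ does not halt, every $R_T$-derivation from a word of length $n$ has $O(n^3)$ steps.*

*Proof.* Rules (6) and (7) shorten the word, and the others preserve its length. It therefore suffices to show that a derivation by (1)–(5) has $O(n^2)$ steps.

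For $j=1,2$, project a word to $A^*$ by keeping the letters of $A$, replacing each pair by its $j$-th component, and deleting all other letters. A step of type (1), (2), (4) or (5) makes a step of $P\cup\{p\to p'\}$ in one or both projections and changes them in no other way. A step of type (3) changes neither. By Lemma 3.1, there are $O(n^2)$ steps not of type (3).

Each step of type (3) removes a pair. Only type (4) increases the number of pairs, and only by one. So there are also $O(n^2)$ steps of type (3). ∎

**Theorem 3.4.** *From a Turing machine $T$ one can compute a finite, locally confluent, length-nonincreasing string rewriting system $R_T$ such that:*

1. *if $T$ does not halt, $R_T$ is convergent, has cubically bounded derivations, and presents an infinite monoid in which $\lambda\ne\mathbf 0$;*
2. *if $T$ halts, $R_T$ presents the trivial monoid.*

*Proof.* Part (1) follows from Lemmas 3.2 and 3.3, since $\mathbf 0$ and all the words ${\vdash}^n$ with $n\ge0$ are irreducible.

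For (2), take $w$ from Lemma 3.1, and let $u$ be the word of pairs with $wp'$ on both tracks. Rules (3) and (6) reduce ${\vdash}Zu{\dashv_\delta}$ to ${\vdash}D_\delta$. Running the first track from $wp'$ to $wp$ and applying rule (2) gives
$${\vdash}Zu{\dashv_0}\;\to^*\;{\vdash}Zu{\dashv_1}.$$
Thus $\lambda=\mathbf 0$ in the monoid, and $\gamma=\gamma\mathbf 0=\mathbf 0$ for every letter $\gamma$. ∎

**Corollary 3.5.** *There is no algorithm that, given a completable $E$ and an equation $s\approx t$, always decides whether $s\approx t$ lies in the congruence closure of $E$ modulo the monoid axioms. The same holds modulo the semigroup axioms.*

*Proof.* The trivial monoid has a finite convergent presentation, so every $R_T$ is completable. The equation $\lambda\approx\mathbf 0$ holds exactly when $T$ halts.

For semigroups, add a letter $1$ with rules $1\gamma\to\gamma$ and $\gamma1\to\gamma$, and replace empty sides by $1$. This turns a monoid presentation into a semigroup presentation of the same monoid and preserves convergence. ∎

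**Remark 3.6.** Suppose the promise is strengthened to require a system oriented by a length-lexicographic order, as in [Kim25]. Then an algorithm does exist: search for the finite data in Lemma 2.2, together with a suitable precedence. Theorem 3.4 shows that length-nonincreasing rules and a cubic bound on derivations cannot replace this requirement. It also shows that no recursively enumerable class of confluent string rewriting systems contains all the convergent ones, because $R_T$ is confluent exactly when $T$ does not halt.

## 4. Completability Modulo Semigroups and Monoids

Fix an index $i$ and put $J=\{2^n:n\notin W_i\}$. We construct a presentation that is completable exactly when $J$ is finite.

### 4.1. The presentation

We use a counter machine in which every instruction preserves the *weight*, defined as the sum of counters 1, 2 and 3.

A subroutine TEST decides whether the weight is a power of two, using only these three counters. It first empties counters 2 and 3 into counter 1. It then empties counter 1 alternately into counters 2 and 3. It succeeds if one unit was moved, and fails if the number moved was zero or an odd number greater than one. Otherwise it empties counter 2 into counter 1 and repeats the halving. TEST reaches an exit from every configuration. A run from its entry uses a zero instruction on each of the three counters.

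The machine has three parts and two halting states, one of which is called $z$.

* **(I)** Run TEST. If it fails, go to $z$.
* **(II)** Clear a counter $n$, gather the weight in counter 1, and move it to counter 2 while counting it in $n$. Increment a counter $t$. Using Lemma 2.3, decide whether $n=2^l$ for some $l$ on which the $i$-th Turing machine halts within $t$ steps. If not, go to (I).
* **(III)** Run a second copy of TEST. If it fails, go to $z$. Otherwise go to the other halting state.

Each part is left after finitely many steps from every configuration, and works correctly when run from its entry. This gives the following.

**Lemma 4.1.**

1. *Every infinite run has weight in $J$ and contains a complete run of TEST.*
2. *A run from the entry of (I) with weight in $J$ stays in (I) and (II) forever.*
3. *A run from any state of (I) or (II) whose weight is not a power of two reaches $z$.* ∎

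Represent counter $j$ by a stack over $\{a_j,b_j\}$, with its top on the left. Its value is the number of letters $a_j$ before the first $b_j$, or its length if there is no $b_j$. An additional stack $0$, whose symbols are the instructions, records the history, as in [Ben73]. Let $U$ be the direct product of the free monoids on these $d+1$ alphabets.

The monoid $M_i$ is generated by the stack symbols and the states, subject to these relations.

* Symbols of different stacks commute.
* An instruction $\iota$ from $q$ to $q'$ that tests counter $j$ gives $qa_j=q'w\iota$ in the positive case and $qb_j=q'wb_j\iota$ in the zero case. Here $w\in\{a_1,\dots,a_d\}^*$ lists its increments.
* $za=z$ for every stack symbol $a$.

A *situation* is a pair $(q,\tau)$ of a state and an element of $U$. The instruction relations, read from left to right, give each situation at most one successor. The resulting run follows the counter machine until a tested stack is empty. Stack $0$ shows that each situation has at most one predecessor and that backward chains are finite.

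Call a situation *doomed* if its run reaches $z$. The doomed situations form one *class*, and each maximal chain of other situations forms a class. Every relation either commutes stack symbols or changes one situation within its class. Hence two products of the form
$$\tau_0\,q_1\tau_1\cdots q_r\tau_r$$
are equal in $M_i$ exactly when they have the same $\tau_0$ and the same sequence of classes of $(q_l,\tau_l)$.

### 4.2. Finite convergent systems for $M_i$

**Lemma 4.2.** *If $J$ is infinite, $M_i$ has no finite convergent presentation.*

*Proof.* The irreducible words of such a presentation form a regular language. Substituting words in our generators for its letters gives a regular language $L$ with exactly one word for each element of $M_i$. Suppose $L$ is accepted by an automaton with $N$ states.

Choose $n\in J$ with $n>(d+1)N$. Consider the situation at the entry of (I) with stacks $a_1^nb_1,b_2,\dots,b_d$ and empty history. Its class is its infinite run. Its representative in $L$ therefore has the form $qu$, where $q$ is a state of (I) or (II). The word $u$ contains each $b_j$ exactly once, after all occurrences of $a_j$, and it contains $n$ letters from $\{a_1,a_2,a_3\}$.

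The letters $b_j$ cut $u$ into $d+1$ pieces, one of which has more than $N$ letters from $\{a_1,a_2,a_3\}$. That piece contains a factor which includes such a letter and labels a loop of the automaton. Repeating this factor gives words of $L$ representing situations in state $q$, with every $b_j$ present and with weights $n+l\Delta$ for $l\ge0$, where $\Delta>0$.

Infinitely many of these weights are not powers of two. By Lemma 4.1(3), the corresponding words all represent $z$, a contradiction. ∎

**Lemma 4.3.** *If $J$ is finite, $M_i$ has a finite convergent presentation.*

*Proof.* Choose $h$ larger than every element of $J$ and than the length of each side of each relation. For $\tau\in U$, let $\mathrm{hd}(\tau)$ be obtained by truncating every stack to its first $h$ symbols.

Call a situation *exceptional* if each stack $j\in\{1,2,3\}$ contains $b_j$, its weight is in $J$, and it is not doomed. This property is constant on classes. When the first two conditions hold, every complete run of TEST succeeds. The situation is then doomed only if it is in state $z$ or inside a run of TEST that is going to fail. So being exceptional depends only on the state and on stacks 1, 2, 3 up to their first $b_j$. In particular:

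* if $(q,\tau)$ is exceptional, so is $(q,\tau\tau')$;
* $(q,\tau)$ is exceptional if and only if $(q,\mathrm{hd}(\tau))$ is.

Define a partial map $\mathrm{next}$. It sends an exceptional situation to its predecessor, sends $(z,\tau)$ with $\tau\ne1$ to $(z,1)$, and sends every other situation to its successor.

Each class has exactly one member on which $\mathrm{next}$ is undefined. For the doomed class it is $(z,1)$, and for an exceptional chain it is the first member. Every other chain is finite by Lemma 4.1(1), and there it is the last member. Moreover, $\mathrm{next}$ is defined on $(q,\tau)$ if and only if it is defined on $(q,\mathrm{hd}(\tau))$.

Introduce letters $[q,\tau]$ for all $\tau=\mathrm{hd}(\tau)$, and letters $[\tau]$ for all such $\tau\ne1$. Every $\tau\in U$ factors as $\tau_1\cdots\tau_r$ by repeatedly splitting off $\mathrm{hd}$, as in the Cartier–Foata normal form [CF69]. Put
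$$N(\tau)=[\tau_1]\cdots[\tau_r],\qquad N(q,\tau)=[q,\tau_1][\tau_2]\cdots[\tau_r],$$
with $N(1)=\lambda$ and $N(q,1)=[q,1]$. Take the following rules.

* **(a)** $[\tau][\tau']\to N(\tau\tau')$ and $[q,\tau][\tau']\to N(q,\tau\tau')$, whenever $\mathrm{hd}(\tau\tau')\ne\tau$.
* **(b)** $[q,\tau]\to N(\mathrm{next}(q,\tau))$, whenever $\mathrm{next}(q,\tau)$ is defined.

These rules hold in $M_i$. The words irreducible under (a) are the products $N(\tau_0)N(q_1,\tau_1)\cdots N(q_r,\tau_r)$. Such a word is irreducible under (b) exactly when $\mathrm{next}$ is undefined on every $(q_l,\tau_l)$. Thus each element of $M_i$ has exactly one irreducible word, and it remains to prove termination.

Rules (a) terminate, because they move stack symbols into earlier letters. The number of state letters is constant. So an infinite derivation applies (b) infinitely often to one state letter $[q,\tau]$. Let $(q,\tau\tau')$ be the *full* situation represented by the factor from this letter up to the next state letter or the end of the word. Rules (a) do not change it. There are three cases.

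If the state becomes $z$, it stays $z$, and each further step (b) deletes symbols from the full situation. This cannot go on forever.

If $(q,\tau)$ becomes exceptional, it stays exceptional. Each further step (b) then shortens stack $0$ of the full situation, which cannot go on forever either.

Otherwise the full situations form an infinite forward run, so they are exceptional by Lemma 4.1(1). During a complete run of TEST, the first $b_j$ of each stack $j\in\{1,2,3\}$ is read, so it lies in the state letter at that moment. It stays there, since fewer than $h$ symbols ever precede it. Then $(q,\tau)$ becomes exceptional after all, a contradiction. ∎

**Theorem 4.4.** *Completability modulo the monoid axioms is $\Sigma^0_3$-complete, and so is completability modulo the semigroup axioms. Hardness already holds on a computable family of inputs whose congruence closures are decided by a single algorithm.*

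*Proof.* By Lemmas 4.2 and 4.3, the presentation of $M_i$ is completable exactly when $W_i$ is cofinite. Lemma 2.2 gives the upper bound. All relations and rules used have nonempty sides, so the same reduction works for the semigroups $M_i\setminus\{1\}$.

For the last claim, we decide whether a situation is doomed by running it until it stops or passes a complete run of TEST. In the latter case its weight is a power of two and it never reaches $z$. Two situations that are not doomed are compared by running both backwards to the first members of their chains. ∎

## 5. Completability Modulo Groups

The preceding constructions erase information, which is not possible in a group. This section instead uses HNN extensions in the style of Aanderaa and Cohen [AC80]. Britton's lemma and the normal form theorem are used as in [LS77, Section IV.2]. Notation is local to this section.

### 5.1. The group of a counter machine

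Take a counter machine with states $0,\dots,N-1$, where $0$ is a halting state. Following Conway [Con72], choose distinct odd primes $p_1,\dots,p_d$ and write each integer as $\alpha=q+Nn$ with $0\le q<N$. Let $\alpha$ encode the configuration with state $q$ whose $j$-th counter is the exponent of $p_j$ in $2n+1$.

A machine step multiplies $2n+1$ by the appropriate powers of the $p_j$ and changes $q$. This defines a partial map $F$ on $\mathbb Z$. For $m=Np_1\cdots p_d$, its domain is a union of classes $\rho+m\mathbb Z$ with $0<\rho<m$, and
$$F(\rho+ml)=F(\rho)+m_\rho l\qquad(l\in\mathbb Z)$$
for positive integers $m_\rho$. Put
$$B=\langle x,\theta_\rho\mid\theta_\rho x^m\theta_\rho^{-1}=x^{m_\rho}\rangle .$$

Let $\Sigma$ consist of the *positive* letters $\theta_\rho$ and their *negative* inverses. Set $(m_\sigma,c_\sigma)=(m,\rho)$ for $\sigma=\theta_\rho$, and $(m_\sigma,c_\sigma)=(m_\rho,F(\rho))$ for $\sigma=\theta_\rho^{-1}$. Define
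$$\varphi_\sigma(a)=\frac{m_{\sigma^{-1}}}{m_\sigma}\,a,\qquad D_\sigma=c_\sigma+m_\sigma\mathbb Z,\qquad F_\sigma(\alpha)=c_{\sigma^{-1}}+\varphi_\sigma(\alpha-c_\sigma),\qquad s_\sigma=x^{c_{\sigma^{-1}}}\sigma x^{-c_\sigma}.$$
Then $s_{\sigma^{-1}}=s_\sigma^{-1}$, and $F_\sigma$ agrees with $F$ on $D_\sigma$ for positive $\sigma$. By Britton's lemma,
$$s_\sigma x^\alpha=x^\beta\sigma\iff\alpha\in D_\sigma\text{ and }\beta=F_\sigma(\alpha).\tag{5.1}$$

Let $\Theta=\langle\Sigma\rangle$ and $S=\langle s_\sigma:\sigma\in\Sigma\rangle$. Killing $x$ shows that $\Theta$ is free and maps $S$ isomorphically onto $\Theta$. In particular, $S\cap\langle x\rangle=1$. Finally, put
$$K=\langle B,e\mid[e,\Theta]=1\rangle,\qquad H=\langle S,e\rangle\le K,\qquad G=\langle K,k\mid[k,H]=1\rangle .$$
A finite presentation of $G$ can be computed from the machine.

**Lemma 5.1.** *The element $k$ commutes with $x^\alpha ex^{-\alpha}$ if and only if $F^l(\alpha)=0$ for some $l\ge0$.*

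*Proof.* The first condition says that $x^\alpha ex^{-\alpha}\in H$. Removing pinches from a product of elements of $S$ and letters $e^{\pm1}$ leaves a product of the same kind. By the normal form theorem, the condition is therefore equivalent to $x^\alpha\in S\Theta$.

Killing $x$ shows that any equation witnessing this has the form $s_{\sigma_n}\cdots s_{\sigma_1}x^\alpha=\sigma_n\cdots\sigma_1$, with $\sigma_n\cdots\sigma_1$ freely reduced. By Britton's lemma, (5.1) and induction on $n$, such an equation exists exactly when $\alpha$ is connected to $0$ in the undirected graph of $F$. Since $F$ is a partial function undefined at $0$, the claim follows. ∎

For a reduced expression $b=x^{a_0}\sigma_1\cdots\sigma_nx^{a_n}$ in $B$, put $\ell(b)=n$. If $n\ge1$, say that $b$ *ends in* $\sigma$ if $\sigma_n=\sigma$ and $m_\sigma\mid a_n$. Say that $b$ *begins with* $s_\sigma$ if $\sigma_1=\sigma$ and $a_0\in D_{\sigma^{-1}}$. These notions do not depend on the reduced expression.

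### 5.2. A ground rewrite system

Form a star with vertex set $V=\{o\}\cup\{v_\sigma:\sigma\in\Sigma\}$. Its *edges* are $h_\sigma\colon v_\sigma\to o$, labelled $\sigma$, and $h_\sigma^{-1}\colon o\to v_\sigma$, labelled $\sigma^{-1}$. Distinct edges entering a vertex have distinct labels, and every label enters $o$.

Give $o$ height $0$, and give $v_\sigma$ height $-1$ or $1$ according as $\sigma$ is positive or negative. An edge with a positive label then raises the height by one.

Each letter of the rewrite system has a source and a target in $V\cup\{*\}$, and a value in $G$.

| Letter | Type | Value |
|---|---|---|
| $x$, $\theta_\rho$, $k$ | $*\to *$ | itself |
| $X$ | $*\to *$ | $x^M$ |
| $t_v$ for $v\in V$ | $*\to v$ | $1$ |
| $Y_v$ for $v\in V$ | $v\to v$ | $x^M$ |
| $h_\sigma$ | $v_\sigma\to o$ | $\sigma$ |
| $e$ | $o\to o$ | $e$ |

Here $M$ is a common multiple of all the $m_\sigma$. Every letter other than $x$ also has a formal inverse. A word is *typed* if consecutive targets and sources match. For $a=r+Mn$ with $0\le r<M$, write $\langle a\rangle=x^rX^n$. In rules, $s_\sigma$ stands for the word $\langle c_{\sigma^{-1}}\rangle\sigma\langle-c_\sigma\rangle$.

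The system $R$ has the following rules, where $0\le r<M$, $\kappa\in\{k,k^{-1}\}$, and $\varepsilon\colon v\to w$ is an edge labelled $\sigma$.

* **(G1)** $x^M\to X$; $\;X^{\pm1}x\to xX^{\pm1}$; $\;X^{\pm1}t_v\to t_vY_v^{\pm1}$; $\;Y_v^{\pm1}t_v^{-1}\to t_v^{-1}X^{\pm1}$.
* **(G2)** $aa^{-1}\to\lambda$ for every letter $a\ne x$.
* **(G3)** $x^{m_{\sigma^{-1}}}\sigma\to\sigma x^{m_\sigma}$; $\;X^{\pm1}\sigma\to\sigma\langle\varphi_{\sigma^{-1}}(\pm M)\rangle$.
* **(G4)** $\sigma x^rt_w\to\langle\varphi_\sigma(r)\rangle t_v\varepsilon$ if $m_\sigma\mid r$; $\;\varepsilon t_w^{-1}\to t_v^{-1}\sigma$; $\;\varepsilon Y_w^{\pm1}\to t_v^{-1}\langle\varphi_\sigma(\pm M)\rangle t_v\varepsilon$.
* **(G5)** $h_\sigma e^{\pm1}\to t_{v_\sigma}^{-1}t_o\,e^{\pm1}\,t_o^{-1}\sigma t_o$.
* **(G6)** $\kappa x^r\sigma\to s_\sigma\,\kappa\,\langle F_{\sigma^{-1}}(r)\rangle$ if $r\in D_{\sigma^{-1}}$.
* **(G7)** $\kappa x^rt_w\to s_{\sigma^{-1}}\,\kappa\,\langle F(r)\rangle t_v\varepsilon$ if $\sigma$ is positive and $r\in D_\sigma$.
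* **(G8)** $\kappa t_oe^{\pm1}\to t_oe^{\pm1}t_o^{-1}\,\kappa\,t_o$.

The two sides of each rule are typed and have the same source, target and value.

Informally, (G7) starts a machine step after reading only a residue. The resulting edge letter travels right by (G4) and is removed at $e$ by (G5). The heights limit how many steps can be started before one is completed.

**Lemma 5.2.** *If $F$ has no infinite run, then $R$ terminates on typed words.*

*Proof.* Suppose there is an infinite derivation. We repeatedly discard finite initial parts of it.

The number of letters $k^{\pm1}$ is eventually constant, and these letters cut the word into blocks. Assign a step (G6)–(G8) to the block on the right of $\kappa$. The rightmost block with infinitely many steps eventually receives no letters from outside. Its number of letters $e^{\pm1}$ is then eventually constant, and these cut it into sectors. Assign a step (G5) to the sector on the left of $e^{\pm1}$. The leftmost sector with infinitely many steps eventually receives no letters from outside.

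Let $u_0,u_1,\dots$ be the successive contents of this sector. They change by (G1)–(G4), by (G6) and (G7) at the left end, and by (G5) at the right end.

Call the letters of $\Sigma$ and the edge letters *markers*, and the factors into which they cut $u_n$ *segments*. In (G3) and (G4), regard the markers on the two sides as the same marker; it keeps its value. Markers are created only by (G7), to the left of all others and with positive value. They are destroyed only by (G2), (G5) and (G6). A marker is *permanent* if it is never destroyed.

*Step 1: (G5) is used finitely often.* Let $f_n\in S$ be the product of the elements moved across $\kappa$ before time $n$, and put $g_n=f_n\,\mathrm{val}(u_n)$. The element $g_n$ changes only at a step (G5), where $g_{n+1}=g_n\sigma^{-1}$.

To a marker of value $\sigma$ preceded in $u_n$ by $u$, attach the pair of cosets
$$\big(f_n\,\mathrm{val}(u)\langle x\rangle,\;f_n\,\mathrm{val}(u)\,\sigma\langle x\rangle\big).$$
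This pair is unchanged as long as the marker exists. For a marker created by (G7), it equals $(f\langle x\rangle,fs_\sigma\langle x\rangle)$ for some $f\in S$. If (G5) destroys such a marker at time $n$, then $g_n=fs_\sigma x^\alpha$ and $g_{n+1}=fx^\beta$ for some $\alpha,\beta$. By (5.1), $\beta=F(\alpha)$.

Since $S\cap\langle x\rangle=1$, the exponent $\alpha$ is determined by $g_n$. Only finitely many markers were present initially, so infinitely many steps (G5) would give an infinite run of $F$. We may now assume that (G5) is not used.

*Step 2: a segment whose boundaries persist, and to which no letters are added, takes part in finitely many steps.* Each such step shortens the segment, or keeps its length and reduces the number of pairs in which a letter $X^{\pm1}$ or $Y_v^{\pm1}$ precedes a letter $x$ or $t_w^{\pm1}$.

*Step 3: a permanent marker takes part in finitely many steps (G4).* Eventually all markers to its right are permanent. By induction from the right, assume that they take no further part in (G4). The segment to the right of our marker then gains letters only through (G3), so it gains no $t$-letters.

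The first two rules of (G4) consume a $t$-letter of this segment, so they are eventually unused at our marker. From then on, the marker is always a letter of $\Sigma$ or always an edge letter. In the first case the third rule of (G4) does not apply. In the second case (G3) does not apply, and Step 2 finishes the argument.

*Step 4: (G4) and (G7) are used finitely often.* Only finitely many negative markers ever exist. By Step 3, we may assume that all steps (G4) involve positive ones. Define the height of a step (G4) or (G7) to be the height of $w$. Such a step creates $t$-letters only at the vertex $v$, which is lower by one, and no other step creates any.

Suppose $\eta$ is the greatest height occurring infinitely often. Eventually no $t$-letters of height $\eta$ are created. Steps of height $\eta$ by (G7) or by the first two rules of (G4) consume such letters, so they eventually cease. After that, no new positive edge letter with target of height $\eta$ appears. One of the finitely many existing ones must therefore take part in infinitely many steps (G4), contrary to Step 3.

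*Step 5.* Eventually no markers are created or destroyed, and only (G1)–(G3) are used. These move letters between segments only from left to right. Applying Step 2 to the segments from left to right shows that the derivation is finite, a contradiction. ∎

**Lemma 5.3.** *If $F$ has no infinite run, then for each source, target and value there is exactly one irreducible typed word.*

*Proof.* Existence follows from Lemma 5.2. We prove uniqueness in three stages. Prefixing $t_v^{-1}$, and cancelling $t_v^{-1}t_v$ if it arises, is a bijection from the irreducible words with source $*$ to those with source $v$. So at each stage it suffices to treat source $*$.

*Words without $e$ and $k$.* The irreducible words with target $*$ are the usual HNN normal forms
$$N(b)=x^{r_0}\sigma_1\cdots x^{r_{n-1}}\sigma_nx^{r_n}X^j\qquad(b\in B),$$
where $0\le r_{l-1}<m_{\sigma_l^{-1}}$, $0\le r_n<M$, and no factor $\sigma\sigma^{-1}$ occurs.

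Call $(b,v)$ *admissible* if $b$ does not end in the label of an edge entering $v$. For such a pair, obtain $N(b,v)$ from $N(b)$ by replacing $X^j$ with $t_vY_v^j$. Any letter other than $e^{\pm1}$ that precedes $t_v^{-1}$ forms a left-hand side with it. Hence the irreducible words with target $w\in V$ are the words $N(b,v)\gamma$, where $(b,v)$ is admissible and $\gamma$ is a reduced edge path from $v$ to $w$.

No pinch arises when $b$ is multiplied by the labels of $\gamma$. So $\gamma$ is nonempty exactly when the value of the word ends in the label of an edge entering $w$, and this label determines the last edge of $\gamma$. Induction on $\ell$ gives uniqueness.

*Words without $k$.* In an irreducible word $w_0e^{\pm1}w_1\cdots e^{\pm1}w_n$, no $w_l$ with $l<n$ ends with an edge letter, by (G5). Its value therefore ends in no letter of $\Sigma$. Each coset $b\Theta$ contains at most one such element, and in $\Theta$ that element is $1$. Together with (G2), the normal form theorem for $K$ gives uniqueness.

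*Arbitrary words.* Fix a target, and let $W(g)$ be the irreducible word without $k$ from $*$ to that target with value $g\in K$. For $y\in\{s_\sigma:\sigma\in\Sigma\}\cup\{e^{\pm1}\}$, let $C_y$ be the set of $g$ for which a rule (G6)–(G8) applies to $\kappa W(g)$ and places $y$ to the left of $\kappa$. These sets are pairwise disjoint, because the sets $D_\sigma$ with $\sigma$ positive are disjoint and avoid $0$. We claim that
$$g\notin C_{y^{-1}}\;\Longrightarrow\;yg\in C_y.\tag{5.2}$$

Let $y=e^{\pm1}$, and let $w'$ be the irreducible word from $o$ with value $g$. By hypothesis, $w'$ does not begin with $y^{-1}$. So $W(yg)=t_o\,y\,w'$, as required.

Let $y=s_\sigma$. Either $W(g)=N(b)$, or $W(g)=N(b,v)u$, where $u$ is empty or begins with an edge letter or with $e^{\pm1}$. By hypothesis, $b$ does not begin with $s_\sigma^{-1}$. Hence $\ell(s_\sigma b)=\ell(b)+1$, and $s_\sigma b$ begins with $s_\sigma$. If there is no $v$, or if $(s_\sigma b,v)$ is admissible, then $W(s_\sigma g)$ is obtained by replacing $b$ with $s_\sigma b$, and (G6) applies.

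Otherwise $b=x^\alpha$ with $\alpha\in D_\sigma$, and there is an edge $\varepsilon\colon v'\to v$ labelled $\sigma$. The hypothesis and (G7) force $\sigma$ to be negative. Put $\beta=F_\sigma(\alpha)\in D_{\sigma^{-1}}$.

* If $u$ does not begin with $e^{\pm1}$, then $W(s_\sigma g)$ is $N(x^\beta,v')\varepsilon u$, with $\varepsilon\varepsilon^{-1}$ cancelled if it arises.
* If $u=e^{\pm1}u'$, then $W(s_\sigma g)=N(x^\beta,o)e^{\pm1}u''$, where $u''$ is irreducible with value $\sigma\,\mathrm{val}(u')$. No letters $e^{\pm1}$ cancel here, since multiplication by an element of $B$ preserves their number in a reduced form.

An edge with the positive label $\sigma^{-1}$ enters both $v'$ and $o$. So (G7) applies in both cases and places $s_\sigma$ to the left of $\kappa$. This proves (5.2).

Suppose $g$ lies in no $C_y$ and $y_1\cdots y_n$ is a nonempty freely reduced word. Repeated use of (5.2) gives $y_1\cdots y_ng\in C_{y_1}$. Hence each coset $Hg$ contains at most one element lying in no $C_y$. For target $*$, the identity is such an element.

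In an irreducible word $w_0\kappa_1w_1\cdots\kappa_nw_n$, the value of each $w_l$ with $l\ge1$ lies in no $C_y$. By (G2), the expression is therefore reduced in $G$. The normal form theorem now determines $w_n,\kappa_n,w_{n-1},\dots$ successively from the value of the word. ∎

**Proposition 5.4.** *If the counter machine halts from every configuration, then $R$ is a finite convergent presentation of $G*\Phi$, where $\Phi$ is the free group on $\{z_v:v\in V\}$.*

*Proof.* The map $F$ has no infinite run. Rewriting never increases the number of maximal typed factors of a word. While this number is constant, these factors are rewritten separately. So Lemma 5.2 gives termination on all words. An overlap of two left-hand sides is typed, so critical pairs are joinable by Lemma 5.3.

Put $z_*=1$. Sending a letter $a\colon v\to w$ to $z_v^{-1}\,\mathrm{val}(a)\,z_w$ defines a homomorphism from the presented monoid to $G*\Phi$. Conversely, send $z_v$ to $t_v$, and send $g\in G$ to any typed word from $*$ to $*$ with value $g$. By Lemma 5.3, this is a well-defined inverse. ∎

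**Theorem 5.5.** *Completability modulo the group axioms is $\Pi^0_2$-hard and lies in $\Sigma^0_3$.*

*Proof.* Fix a Turing machine $T$ with an undecidable halting set. Given $i$, use Lemma 2.3 to build a counter machine that repeats the following steps for an input counter $n$.

1. Increment a counter $t$.
2. If $T$ halts on $n$ within $t$ steps, clear all counters and enter state $0$.
3. Otherwise, if the $i$-th Turing machine halts on all inputs up to $n$ within $t$ steps, enter another halting state.

If $W_i=\mathbb N$, this machine halts from every configuration. The presentation of $G*\Phi$ is then completable by Proposition 5.4.

If $W_i\ne\mathbb N$, then for all large $n$ the machine reaches state $0$ on input $n$ exactly when $T$ halts on $n$. By Lemma 5.1, the word problem of $G*\Phi$ is undecidable, so its presentation is not completable. The upper bound is Lemma 2.2. ∎

**Corollary 5.6.** *Modulo the semigroup, monoid or group axioms, every recursively enumerable sufficient criterion for completability misses some completable input. In particular, no correct completion procedure succeeds on all completable inputs, however it chooses its orderings and its defined constants.*

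*Proof.* By Theorems 4.4 and 5.5, the set of completable inputs is not recursively enumerable. The set of inputs on which a procedure succeeds is recursively enumerable. ∎

## 6. Conclusion

For semigroups and monoids, the quantifiers in the definition of completability cannot be reduced. Moreover, knowing that a finite convergent system exists does not make congruence closure uniformly decidable.

The closest earlier results are those of Boone and Rogers [BR66]. They proved that solvability of the word problem is a $\Sigma^0_3$-complete property of group presentations, and that no single partial algorithm solves all solvable cases. By Squier's theorem [Squ87], completable presentations form a strictly smaller class, so neither statement carries over directly. Theorem 4.4 and Corollary 3.5 are their counterparts for completable monoid presentations.

Bauer and Otto [BO84] showed that finite convergent string rewriting systems can have arbitrarily complex word problems. That excludes a common time bound, but not a common algorithm. Termination and confluence of a *given* system are placed in the arithmetical hierarchy in [EGZ09], whereas completability quantifies over all equivalent systems. Language-theoretic obstructions to convergent presentations, like the one in Lemma 4.2, were used by Kobayashi [Kob95]. Convergent systems for free products with free groups, as in Proposition 5.4, also occur in [GL26].

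Two questions remain open for groups. The first is whether completability is $\Sigma^0_3$-complete there. The second is whether Corollary 3.5 holds modulo the group axioms. The complexity of completability when no new constants are allowed is also not determined here.
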